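# A Square-Root Law for Linear Multi-Transmitter Coded Caching with Finite File Sizes and Arbitrary Popularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how file size, transmitter-side redundancy and file popularity jointly limit linear coded caching. There are $K$ receivers, whose caches are filled without knowing which files are popular, and $K_T$ transmitters, which know the popularities $p_1\ge\dots\ge p_N$ and together store $L$ times the library. The channel is fixed and generic, each file has $F$ packets, and no cached symbol mixes different files. We assume that the normalized receiver cache size lies between $K^{-o(1)}$ and $1/8$, and that $\log(K_TNF)\le K^{o(1)}$.

We prove that the optimal expected delay of linear delivery is, up to a factor $K^{o(1)}$,
$$1+\max_{n\le N}\ \min\left\{n,\ \frac1F\sqrt{\frac{Knp_n}{L_n}}\right\},\qquad L_n=\min\left\{K_T,\ 1+\frac{(L-1)N}{n}\right\}.$$
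This holds for every $F$ under the least favorable dependence among the requests, and for independent requests when $F=K^{o(1)}$. For uncoded placement with one-shot delivery, the same law holds with $\sqrt F$ in place of $F$, for every $F$ and under both request models. The lower bounds for general linear delivery hold on every channel, and so they cover vector-space interference alignment. The schemes are asymptotic and need very large $K$.

## I. Introduction

Maddah-Ali and Niesen [2] showed that $K$ receivers, each caching a fraction $\gamma$ of a library, can be served over a shared link with delay $K(1-\gamma)/(1+K\gamma)$. This delay stays bounded as $K$ grows.

*Subpacketization.* Their scheme splits every file into $\binom{K}{K\gamma}$ packets. When only $F$ packets are available, the usual remedy [3] is to reuse $\Lambda$ cache contents, where $\binom{\Lambda}{\Lambda\gamma}\le F$. For $\gamma\le1/2$ the coding gain $1+\Lambda\gamma$ is then at most $1+\log_2F$.

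Placement delivery arrays [4] describe a larger family of schemes that treat all files alike, and their limits at fixed $F$ are studied in [7]. Such an array serves at most $F$ receivers per slot. Shanmugam, Tulino and Dimakis [5] nearly attain this at $F=K$, using the graphs of Alon, Moitra and Sudakov [6]. Random caching of whole files is studied in [8]. It also underlies the pointer-jumping protocol of [9], where the gain is logarithmic.

*Transmitter-side redundancy.* If every file is held by $L$ transmitters and files can be split without limit, then $L+K\gamma$ receivers can be served at a time [10], [11]. Under the constraint on $F$, the scheme of Lampiris and Elia [12] serves $L(1+\Lambda\gamma)$.

*File popularity.* For a single link and unlimited $F$, popularity is understood up to a constant factor [13], [14]. Lampiris, Serbetci, Spyropoulos, Caire and Elia [1] brought the three topics together. They keep the receivers agnostic to popularity, deliver as in [12], and optimize the redundancy of each file. Their many-receiver benchmark is
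$$\frac{1-\gamma}{1+\Lambda\gamma}\cdot\frac{K}{LN}\Big(\sum_{n=1}^N\sqrt{p_n}\Big)^2. \tag{1}$$
This benchmark concerns one receiver placement and one delivery rule. It leaves open what the network itself permits at a given file size.

### Current contribution: The joint limit set by file size, redundancy and popularity

We answer this question up to a factor $K^{o(1)}$ for linear schemes whose caches do not mix files. We assume $K^{-o(1)}\le\gamma\le1/8$ and $\log(K_TNF)\le K^{o(1)}$. For general linear schemes, the bounds match for every $F$ under the least favorable dependence among requests, and for $F=K^{o(1)}$ under independent requests. For uncoded one-shot schemes, the class used in [1], they match for every $F$ under both request models.

Within this scope, the result has four consequences.

- With uniform popularity and a large library, the optimal number of receivers served per slot is about $\min\{K,F\sqrt{KL}\}$. For uncoded one-shot schemes it is about $\min\{K,\sqrt{KLF}\}$.
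- At fixed $F$, and under the side conditions of Corollary 2, the optimal delay is about the square root of (1).
- For Zipf popularity with parameter at most $2$, with $L\ge2$ and enough transmitters, revealing the popularity to the receivers gains at most a factor $K^{o(1)}$, apart from an additive term of that size.
- It is asked in [1, Remark 1] whether files of different redundancy should be sent together. Our scheme never does so, and doing so can improve on it by at most a factor $K^{o(1)}$.

The scheme assigns different files to different rows of a single array. It then uses a second array in the Fourier domain, at little cost in delay. The array is the geometric construction of [6], written in additive form. We also borrow zero-forcing within groups from [12], the balancing of receivers over cache contents from [15], and popularity classes and thinning from [13], [14].

The lower bounds for general linear delivery count zero patterns of polynomials [16], as was done for index coding in [17]. Independent requests need an additional multi-scale compression argument. It draws on ideas from property testing [18] and code sparsification [19].

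*Paper outline.* Section II gives the model. Section III states the main result and describes the scheme. Section IV proves the lower bounds, and Section V derives the consequences above.

## II. System Model & Notation

There are $K_T$ single-antenna transmitters, $K$ single-antenna receivers, and $N$ files $W^1,\dots,W^N$. File $W^n$ consists of packets $W^n_1,\dots,W^n_F$, which cannot be split further. As is usual at high SNR, we treat a packet as one complex symbol and ignore noise. When the transmitters send $\mathbf x$, receiver $j$ observes $\mathbf h_j\mathbf x$. The channel matrix is fixed and known, and all its square submatrices are invertible.

*Placement.* Every cached symbol is a linear combination of the packets of one file. The placement is *uncoded* if every cached symbol is a packet. A receiver holds at most $\gamma NF$ symbols. A transmitter holds at most $\gamma_TNF$ symbols, where $\gamma_T\le1$ and $\gamma_TN$ is an integer. The transmitters must jointly determine every file, and $L\triangleq K_T\gamma_T\ge1$.

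*Delivery.* Receiver $j$ requests file $d_j$. In each of $r$ slots, every transmitter sends a linear combination of its symbols. Every receiver must recover its file linearly from its $r$ observations and its cache. All coefficients may depend on all requests. The delay is $r/F$. Delivery is *one-shot* if each missing packet is recovered from a single observation and the cache.

*Popularity.* Fix $p_1\ge\dots\ge p_N>0$ with sum $1$. Events occur in the following order.

1. The receiver caches are filled.
2. An adversary ranks the files. The file of rank $n$ has popularity $p_n$.
3. The transmitter caches are filled, with knowledge of the ranking.
4. The adversary chooses a joint law for the requests, in which each single request follows the popularity.

Let $T_{\rm lin}$ be the smallest expected delay that can be guaranteed. Let $T_{\rm os}$ be the same quantity for uncoded placement and one-shot delivery. We write $T^{\rm ind}_{\rm lin}$ and $T^{\rm ind}_{\rm os}$ when the requests in step 4 are independent. Clearly $T^{\rm ind}_{\rm lin}\le T_{\rm lin}$ and $T^{\rm ind}_{\rm os}\le T_{\rm os}$.

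*Notation.* We use $[n]=\{1,\dots,n\}$ and $\lambda=\log_2(2KK_TNF)$. For $\varphi\ge1$, define
$$L_n=\min\Big\{K_T,\,1+\frac{(L-1)N}{n}\Big\},\qquad t_n(\varphi)=\min\Big\{n,\sqrt{\frac{Knp_n}{\varphi L_n}}\Big\},$$
$$\Theta(\varphi)=1+\max_{n\in[N]}t_n(\varphi).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## III. Main Result & Caching and Delivery Policies

**Theorem 1.** For every $\delta>0$ there are $\varepsilon>0$ and $K_0$ such that the following holds for every popularity, whenever $K\ge K_0$, $K^{-\varepsilon}\le\gamma\le1/8$ and $\lambda\le K^\varepsilon$.

1. $K^{-\delta}\Theta(F^2)\le T_{\rm lin}\le K^\delta\Theta(F^2)$.
2. If $F\le K^\varepsilon$, the same bounds hold for $T^{\rm ind}_{\rm lin}$.
3. $K^{-\delta}\Theta(F)\le T^{\rm ind}_{\rm os}\le T_{\rm os}\le K^\delta\Theta(F)$.

The upper bounds come from one receiver placement that works for every load and every redundancy.

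**Proposition 1.** For every $\delta>0$ there are $\varepsilon>0$ and $K_0$ with the following property. Let $K\ge K_0$, $\gamma\ge K^{-\varepsilon}$, $\lambda\le K^\varepsilon$ and $\varphi\in\{F,F^2\}$. There is a receiver placement such that, for all $k$ and $\ell$, any $k$ receivers requesting files that are each stored whole at $\ell$ transmitters can be served with delay at most
$$K^\delta\Big(1+\sqrt{k/(\ell\varphi)}\Big). \tag{2}$$
For $\varphi=F$, the placement is uncoded and the delivery is one-shot.

We prove the proposition in Sections III-A to III-C.

### A. Two combinatorial tools

An *additive array* of order $A$ over a finite abelian group $\Gamma$ has $A$ rows and $A$ columns, and some of its cells are starred. Row $y$ carries an element $\rho_y\in\Gamma$, column $x$ carries an element $\kappa_x\in\Gamma$, and cell $(y,x)$ has label $\rho_y+\kappa_x$. We require the following.

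> **(P)** If $(y,x)$ is unstarred and a different cell $(y',x')$ has the same label, then $(y',x)$ is starred.

**Lemma 1.** For every $\theta\in(0,1)$ there is $\eta(\theta)\in(0,\theta)$ such that, for all large $A$, there is an additive array of order $A$ with $A\le|\Gamma|\le A^{1+\theta}$ and at most $A^{1-\eta(\theta)}$ stars per column.

**Lemma 2.** For all positive integers $n,B$ there are $\lceil\log_2(4nB)\rceil$ maps $[n]\to[B]$, each with fibers of size at most $\lceil n/B\rceil$, with the following property. Call the images of an element its *candidates*. Then any set of at most $\lceil B/2\rceil$ elements can be assigned distinct candidates.

Both proofs are in Appendix A.

### B. Receiver-side caching policy

Assume $\delta\le1$, and put $\theta=\delta/6$, $\eta=\eta(\theta)$ and $\eta'=\eta(\eta/2)$. We make two reductions.

- We may assume $F\le K$. Otherwise we pad the files with zeros and treat blocks of $K$ packets separately. This costs a constant factor in memory and in (2).
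- When $\varphi=F^2$, we may assume $F\ge K^\theta$. Otherwise we use the scheme for $\varphi=F$, which costs a factor $K^{\theta/2}$ in (2).

*Coded packets.* For $\varphi=F^2$, apply Lemma 1 with parameter $\eta/2$ to obtain an *inner array* of order $F$. Denote its group by $\Gamma$, its row elements by $\rho_f$, and its column elements by $\kappa_e$. For each character $\chi$ of $\Gamma$, define
$$\widehat W^n(\chi)=\sum_{f=1}^F\chi(\rho_f)W^n_f .$$
Put $F'=|\Gamma|$ and $G=F$.

For $\varphi=F$ there is no inner array. We let $\chi$ range over $[F]$ and put $\widehat W^n(\chi)=W^n_\chi$, $F'=F$ and $G=1$. Every factor $\chi(\kappa_e)$ below is then read as $1$.

In both cases, $F\le F'\le F^{1+\eta/2}$ and $FG=\varphi$.

*Scales.* We repeat the following for every power of two $B$ with $K^\theta\le B\le\min\{N,4\sqrt K\}$.

Apply Lemma 1 with parameter $\theta$ to obtain an *outer array* of order $A=BF'$. Index its rows by pairs $(b,\chi)$, where $b\in[B]$ is called a bin. By Lemma 2, give each file $O(\lambda)$ candidate bins. Again by Lemma 2, give each receiver $O(\lambda)$ candidate pairs $(o,e)\in[A]\times[G]$, each consisting of an outer and an inner column.

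For each of its candidate pairs $(o,e)$, a receiver stores:

- $\widehat W^n(\chi)$, whenever the outer cell $((b,\chi),o)$ is starred for some candidate bin $b$ of file $n$;
- if there is an inner array, $W^n_f$ for all $n$, whenever the inner cell $(f,e)$ is starred.

*Memory.* A bin is a candidate for $O(\lambda N/B)$ files, and an outer column has at most $A^{-\eta}BF'$ stars. Also $F'/F\le A^{\eta/2}$ and $A\ge K^\theta$. Summing over the candidate pairs and the $O(\lambda)$ scales, a receiver stores a fraction
$$O(\lambda^3)\big(K^{-\theta\eta/2}+K^{-\theta\eta'}\big)$$
of the library. This is at most $K^{-\varepsilon}$ for small $\varepsilon$ and large $K$.

### C. Content delivery policy

Let $B$ be the smallest power of two with
$$B\ge\max\big\{K^\theta,\ 2\sqrt{k/(\ell\varphi)}\big\}.$$
If $B>N$, we broadcast the requested files, with delay less than $B$. Otherwise we use scale $B$.

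*Assignment.* Sort the requested files by decreasing number of requests, and cut the list into batches of $\lceil B/2\rceil$ files. Broadcast the first batch, with delay at most $B$. Assign the files of each later batch to distinct candidate bins. A file has at most the average number of requests of the preceding batch. Hence each bin receives at most $2k/B$ receivers.

Cut the receivers of each bin into batches of size $\lceil AG/2\rceil$, and assign each batch to distinct candidate pairs. Since $AG\ge B\varphi$, there are at most $\lceil4k/(B^2\varphi)\rceil\le\ell$ batches per bin.

Every remaining receiver $j$ now has a triple $(b_j,o_j,e_j)$, and at most $\ell$ receivers share a triple.

*Transmission.* Choose a beam $\mathbf v_j$, supported on the transmitters that hold $W^{d_j}$, such that $\mathbf h_j\mathbf v_j=1$ and $\mathbf h_i\mathbf v_j=0$ for all other receivers $i$ with the same triple. We use one slot for each outer label $s$, and send
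$$\mathbf x(s)=\sum_{(j,\chi):\ ((b_j,\chi),o_j)\text{ has label }s}\mathbf v_j\,\chi(\kappa_{e_j})\,\widehat W^{d_j}(\chi).$$

*Decoding.* Fix $j$, and let $I=\{i:\ b_i=b_j,\ o_i=o_j\}$. We first show that receiver $j$ obtains, for every $\chi$,
$$z(\chi)=\sum_{i\in I}(\mathbf h_j\mathbf v_i)\,\chi(\kappa_{e_i})\,\widehat W^{d_i}(\chi). \tag{3}$$
If the cell $((b_j,\chi),o_j)$ is starred, every term of (3) is cached. Otherwise the receiver takes the slot given by the label of this cell. By (P), all terms from other cells lie in rows that are starred in column $o_j$. They are therefore cached, and removing them leaves (3).

If $\varphi=F$, all members of $I$ have the same triple. Then $z(\chi)=W^{d_j}_\chi$, and the delivery is one-shot.

If $\varphi=F^2$, then $z(\chi)=\sum_{g\in\Gamma}\chi(g)\zeta(g)$, where
$$\zeta(g)=\sum_{i\in I}\ \sum_{f:\ \rho_f+\kappa_{e_i}=g}(\mathbf h_j\mathbf v_i)\,W^{d_i}_f .$$
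The receiver recovers $\zeta$ by Fourier inversion. If the inner cell $(f,e_j)$ is starred, it already holds $W^{d_j}_f$. Otherwise it considers $\zeta(\rho_f+\kappa_{e_j})$. Terms from other inner cells are cached, by (P). Terms from other receivers in the same cell vanish, by the choice of beams. What remains is $W^{d_j}_f$.

*Delay.* For large $K$ we have $A\le K^2$. The total delay is at most
$$B+\frac{A^{1+\theta}}F\le B+BA^{2\theta}\le8K^{5\theta}\Big(1+\sqrt{k/(\ell\varphi)}\Big).$$
Together with the two reductions, this proves Proposition 1. ∎

### D. Transmitter-side caching policy

Let $J=\lfloor\log_2N\rfloor+1$. For $0\le i<J$, sub-library $i$ contains the files with ranks in $[2^i,2^{i+1})$. Each of these files is stored whole at
$$\ell_i=\min\Big\{K_T,\ 1+\Big\lfloor\frac{(L-1)N}{J2^i}\Big\rfloor\Big\}\ \ge\ \frac{L_{2^i}}{2J}$$
transmitters. There are at most $LN$ copies in total. We place them cyclically, as in [1], so that each transmitter holds at most $\gamma_TN$ files.

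The number $k_i$ of requests for sub-library $i$ has mean at most $K2^ip_{2^i}$, under every joint law. We serve the sub-libraries one at a time. For each, we use the faster of broadcasting and Proposition 1 with parameter $\delta/2$. By concavity, the expected delay is at most
$$\sum_i\min\Big\{2^i,\ K^{\delta/2}\Big(1+\sqrt{\mathbb E k_i/(\ell_i\varphi)}\Big)\Big\}\le K^{\delta/2}J\sqrt{2J}\;\Theta(\varphi).$$
Since $J\le\lambda$, this proves all the upper bounds of Theorem 1.

## IV. Description of the Lower Bounds

**Proposition 2.** If $\gamma\le1/8$, then
$$T_{\rm lin}=\Omega\Big(\frac{\Theta(F^2)}{\sqrt\lambda}\Big),\qquad T^{\rm ind}_{\rm lin}=\Omega\Big(\frac{\Theta(1)}{\lambda^2F^{3/2}}\Big),\qquad T^{\rm ind}_{\rm os}=\Omega\Big(\frac{\Theta(F)}{\lambda}\Big).$$
The first two bounds hold for any sequence of channel matrices fixed before the requests, including time-varying ones.

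Since $\Theta(1)\ge\Theta(F^2)$, this proposition completes the proof of Theorem 1.

### A. Reduction to uniform requests

Fix the receiver caches. Under a uniformly random ranking, the request of receiver 1 is uniform over the library. It then holds on average at most $F/8$ symbols of its file. So some ranking forces an expected delay of at least $7/8$.

It therefore suffices to fix $n$ and to bound *one plus* the delay from below in terms of $t_n$. We may assume $Knp_n\ge32$, since otherwise $t_n<6$.

By averaging, there is a set $\mathcal N$ of $n$ files to which the receivers devote at most $nF/8$ symbols on average. The adversary ranks these files first. At least $K/2$ receivers hold at most $nF/4$ symbols of $\mathcal N$. We call them *poor*.

Every file outside $\mathcal N$ needs at least $F$ transmitter symbols, and no transmitter needs more than $F$ symbols of one file. Hence the transmitters hold at most $L_nnF$ symbols of $\mathcal N$.

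Mark each poor receiver independently with probability $np_n$. A marked receiver requests a uniform file of $\mathcal N$. An unmarked one uses the residual distribution, so that its overall marginal is $p$. By Chebyshev's inequality, with probability at least $3/4$ there are at least
$$k=\lceil Knp_n/4\rceil\ge8$$
marked receivers. We condition on such a marking, keep $k$ marked receivers, and ignore all others. We also set all files outside $\mathcal N$ to zero. This preserves decodability, because cached symbols do not mix files.

**Remark 1.** For $n=N$, the reduction does not use the choice of ranking. The bounds in terms of $t_N$ therefore hold even if the receivers know the ranking.

### B. General linear delivery

We use an adaptive form of the zero-pattern bound of [16].

**Lemma 3.** Suppose a deterministic procedure with input $\mathbf z\in\mathbb C^P$ branches only by testing whether polynomials of degree at most $D$ vanish at $\mathbf z$. If every run makes at most $h$ tests, then at most $(hD+1)^P$ sequences of outcomes occur.

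The proof is in Appendix B. Matrix ranks can be computed by such a procedure with polynomially many tests: keep a nonsingular square submatrix, and test the minors obtained by adding one row and one column.

We now prove the first bound of Proposition 2. For a small absolute constant $c$, put
$$m=\Big\lfloor\min\Big\{n,\ \frac cF\sqrt{\frac{k}{L_n\lambda}}\Big\}\Big\rfloor,\qquad r=\lfloor mF/16\rfloor .$$
If $m=0$, there is nothing to prove. Otherwise the adversary draws a uniform $m$-subset $\mathcal M\subseteq\mathcal N$. Given $\mathcal M$, the marked receivers request independent uniform files of $\mathcal M$. Their marginals are unchanged.

Call a receiver–file pair *rich* if the receiver holds more than $F/2$ symbols of the file. A poor receiver is rich for at most half of $\mathcal N$. By Markov's inequality, both of the following hold with probability at least $1-\frac18-\frac23>\frac15$:

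- the transmitters hold at most $8L_nmF$ symbols of $\mathcal M$;
- at most $3km/4$ pairs with a file in $\mathcal M$ are rich.

Fix such a set $\mathcal M$, and set all other files to zero. A transmission of $r$ slots is then specified by $P$ coefficients, where
$$P\le8L_nmFr\le c^2k/\lambda .$$
For given coefficients, let $D_j\subseteq\mathcal M$ be the set of files that receiver $j$ can decode.

Modulo its cache, a receiver observes at most $r$ dimensions. Each decodable file for which it is not rich occupies at least $F/2$ of them, and different files occupy independent subspaces. So $D_j$ contains at most $m/8$ such files, and $\sum_j|D_j|\le7km/8$. By the AM–GM inequality, the requests lie in $D_1\times\dots\times D_k$ with probability at most $(7/8)^k$.

Membership in $D_j$ is decided by comparing the ranks of two matrices whose entries have degree at most one in the coefficients. By Lemma 3, only $2^{O(\lambda P)}$ tuples $(D_1,\dots,D_k)$ occur. For small $c$, the probability that $r$ slots suffice is therefore at most
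$$2^{O(c^2k)}(7/8)^k\le0.9^k<1/2 .$$
The expected delay is thus $\Omega(m)$, which proves the first bound.

### C. Independent requests

With independent requests, the demand cannot be concentrated on a small sub-library, and a transmission has too many coefficients to count directly. The next lemma shows that the number of coefficients that matter depends only polylogarithmically on the size of the library.

**Lemma 4.** In the setting of Section IV-A, let $1\le r\le n/(32\lambda)$. There is a family of at most $2^{O(\lambda^4L_nFr^2)}$ tuples $(D_1,\dots,D_k)$ of subsets of $\mathcal N$, with all $|D_j|\le n/2$, such that every request vector that can be served in $r$ slots lies in $D_1\times\dots\times D_k$ for one of these tuples.

The proof is in Appendix B.

Independent uniform requests lie in a given such product with probability at most $2^{-k}$. For a small absolute constant $c$, take
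$$r=\Big\lfloor\min\Big\{\frac n{32\lambda},\ \frac c{\lambda^2}\sqrt{\frac k{L_nF}}\Big\}\Big\rfloor .$$
If $r\ge1$, Lemma 4 shows that more than $r$ slots are needed with probability at least $1/2$. If $r=0$, then $t_n(1)=O(\lambda^2\sqrt F)$. In both cases, one plus the expected delay is $\Omega\big(t_n(1)/(\lambda^2F^{3/2})\big)$. This proves the second bound.

Neither argument used any property of the channel matrices. The third bound, for one-shot delivery, is proved in Appendix B.

## V. Performance Analysis

**Corollary 1.** For uniform popularity,
$$\Theta(\varphi)=1+\min\big\{N,\sqrt{K/(\varphi L)}\big\}.$$

*Proof.* The term $t_n(\varphi)$ is nondecreasing in $n$, and $L_N=L$. ∎

**Example 1.** Take uniform popularity, $N=K$, $\gamma=1/10$, $L=K^a$ with $a\le1$, and $F=K^b$, with $K_T$ polynomial in $K$. The delay is $K^{\tau+o(1)}$, with $\tau$ as follows.

| Scheme | Exponent $\tau$ |
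|---|---|
| Scheme of [1], [12] | $1-a$ |
| Best uncoded one-shot scheme ($T_{\rm os}$, $T_{\rm os}^{\rm ind}$) | $\max\{0,(1-a-b)/2\}$ |
| Best linear scheme ($T_{\rm lin}$) | $\max\{0,(1-a)/2-b\}$ |

The next corollary compares $\Theta$ with (1). Its second hypothesis says that allocating redundancy in proportion to $\sqrt{p_n}$ needs at most $K_T$ copies of any file.

**Corollary 2.** Let $S=\sum_n\sqrt{p_n}$. Suppose $L\ge2$, $LN\sqrt{p_1}\le K_TS$ and $Kp_1\le LN$. Then $\Theta(\varphi)$ is within a factor $O(\log 2N)$ of
$$1+\sqrt{\frac{KS^2}{\varphi LN}} .$$

*Proof.* We have $n\sqrt{p_n}\le S$ and $L_n\ge\min\{K_T,LN/(2n)\}$. With the second hypothesis, these give $np_n/L_n\le2S^2/(LN)$, which is the upper bound.

For the lower bound, $L_n\le LN/n$ and $Kp_n\le LN$ give $t_n(\varphi)\ge n\sqrt{Kp_n/(\varphi LN)}$. Finally, $\max_nn\sqrt{p_n}\ge S/(1+\ln N)$. ∎

**Corollary 3.** Let $p_n\propto n^{-\alpha}$ with $0\le\alpha\le2$, and suppose $L\ge2$ and $K_T\ge LN^{\alpha-1}$. Let $T$ be any of the delays in Theorem 1, under the corresponding hypotheses. Let $T^{\rm aware}$ be its counterpart when the receivers also know the ranking. Then, for sufficiently small $\varepsilon$ and large $K$,
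$$T\le K^{2\delta}\,(1+T^{\rm aware}).$$

*Proof.* We claim that $(N/n)^{\alpha-1}\le2L_n/L$. For $\alpha\le1$, this follows from $L_n\ge L$. For $1<\alpha\le2$, the left side is at most $\min\{K_T/L,N/n\}$, which is at most $2L_n/L$.

Hence $np_n/L_n\le2Np_N/L$, and so $\Theta(\varphi)\le1+\sqrt2\,t_N(\varphi)$. By Remark 1, the lower bounds in terms of $t_N$ apply to $1+T^{\rm aware}$. Combining them with the upper bounds of Theorem 1 gives the claim. ∎

## VI. Final Remarks and Conclusions

A finite file size does not confine coded caching to a logarithmic gain. In the settings of Theorem 1, the delay grows as the square root of the load per stored copy. It falls as $1/F$ for general linear schemes and as $1/\sqrt F$ for uncoded one-shot schemes. A single receiver placement attains the law for every popularity.

The factor $K^{o(1)}$ hides the dependence on $\gamma$, and the arrays are far too large for current networks. The lower bounds do not cover nonlinear schemes or caches that mix files. For general linear delivery with independent requests and polynomially large $F$, our upper and lower bounds do not match.

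## Appendix A: Proofs of Section III

### 1. Proof of Lemma 1

Fix an integer $q\ge48^{2/\theta}$, and let $m$ be the least integer with $q^m\ge2A$. We start with rows and columns indexed by $\{0,\dots,q-1\}^m$. Let $\mu$ be the mean of $\|x-y\|^2$ over all cells. Star the cell $(y,x)$ when
$$\big|\,\|x-y\|^2-\mu\,\big|>m .$$
By Hoeffding's inequality, the fraction of starred cells is at most $\sigma=2e^{-2m/q^4}$.

An integer vector $w$ with $\|w\|^2\le2m$ satisfies $\|w\|_1\le2m$. The number of such vectors is at most $4^m\sum_{w\in\mathbb Z^m}2^{-\|w\|_1}=12^m$. We can therefore greedily color the columns with colors $c(x)\in\mathbb Z_{12^m}$ so that distinct columns of the same color have squared distance greater than $2m$.

Put
$$\Gamma=\mathbb Z_{2q}^m\times\mathbb Z_{2mq^2}\times\mathbb Z_{12^m},\qquad \rho_y=(y,\|y\|^2,0),\qquad \kappa_x=(x,\|x\|^2,c(x)).$$
No wrap-around occurs in any label.

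Suppose $(y,x)$ is unstarred and a different cell $(y',x')$ has the same label. Then $w=x'-x=y-y'$ is nonzero. The columns have the same color, so $\|w\|^2>2m$. Equality of the second components gives $\langle x-y,w\rangle=-\|w\|^2$. Therefore
$$\|x-y'\|^2=\|x-y\|^2-\|w\|^2<\mu-m ,$$
which proves (P).

Keep the $A$ rows with the fewest stars. At least half of the columns have at most $2\sigma A$ stars in these rows, and we keep $A$ such columns. With $\eta=1/(q^4\ln q)$ and large $A$,
$$2\sigma A\le4A^{1-2\eta}\le A^{1-\eta},$$
$$A\le|\Gamma|\le q^2(48q)^m\le q^2(2qA)^{1+\theta/2}\le A^{1+\theta}.\qquad∎$$

### 2. Proof of Lemma 2

Let $c=\lceil\log_2(4nB)\rceil$. Choose $c$ independent uniform injections $[n]\to[B]\times[\lceil n/B\rceil]$, and keep their first coordinates.

If Hall's condition fails, then for some $s\le\lceil B/2\rceil$ all the maps send some set of $s$ elements into some set of $s-1<B/2$ values. For given sets, this has probability at most $2^{-cs}$. The total failure probability is at most $\sum_{s\ge1}(nB2^{-c})^s\le1/3$. ∎

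## Appendix B: Proofs of Section IV

### 1. Proof of Lemma 3

For each outcome sequence $\omega$ that occurs, choose an input $\mathbf z_\omega$ producing it. Let $g_\omega$ be the product of the polynomials found to be nonzero in that run.

Order the sequences lexicographically, with "nonzero" first. Then $g_\omega(\mathbf z_\omega)\ne0$, while $g_\omega(\mathbf z_{\omega'})=0$ whenever $\omega$ precedes $\omega'$. So the polynomials $g_\omega$ are linearly independent. They have degree at most $hD$, and hence there are at most $(hD+1)^P$ of them. ∎

### 2. Proof of Lemma 4

*Setup.* For a file $y\in\mathcal N$, let $\mathcal X_y^0$ be the space of all choices of transmit coefficients for its symbols over the $r$ slots. With $R=L_nFr$, we have
$$\sum_y\dim\mathcal X^0_y\le nR .$$
Suppose receiver $j$ combines its observations with a filter $u\in\mathbb C^r$. For $X\in\mathcal X_y^0$, let $\Phi_{j,y}(u,X)$ be the resulting linear form in the packets of $y$, taken modulo the cache of $j$. The map $\Phi_{j,y}$ is bilinear, and we fix coordinates for its values.

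Consider requests that can be served in $r$ slots, using coefficients $(X_y)$. If receiver $j$ holds its whole file, put $u_j=0$. Otherwise let $u_j$ be a filter that recovers a packet not determined by its cache. Then
$$\Phi_{j,y}(u_j,X_y)=0\quad\text{for all }y\ne d_j, \tag{4}$$
and $\Phi_{j,d_j}(u_j,X_{d_j})\ne0$ unless $j$ holds all of $d_j$.

We maintain subspaces $\mathcal X_y$ containing $X_y$, initially $\mathcal X^0_y$, and lists $D_j$. Initially $D_j$ consists of the files that $j$ holds entirely, of which there are at most $n/4$. Define the *weight*
$$w_j=\big|\{y\notin D_j:\ \Phi_{j,y}(u_j,\cdot)\text{ is not identically zero on }\mathcal X_y\}\big| .$$
Subspaces will only shrink and lists will only grow, so weights never increase. If $w_j=0$, then $d_j\in D_j$. Our aim is to make all weights zero while recording little information.

Let $\beta=\lfloor n/(8\lambda r)\rfloor$. Then $\beta\ge4$ and $n/\beta\le16\lambda r$. We run rounds with thresholds $V=n,n/2,n/4,\dots$. At the start of each round, all weights are at most $V$.

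*Step 1: Selecting test forms.* For each receiver $j$, repeat the following scan $\beta$ times. Start with an empty collection of linear forms on $\mathbb C^r$, and go through the files $y\notin D_j$ in order. The *forms of $y$* are the coordinates of $u\mapsto\Phi_{j,y}(u,X)$, with $X$ running over a basis of $\mathcal X_y$. If one of them lies outside the span of the collection, add the first such form to the collection and put $y$ into $D_j$.

This step does not use $u_j$. It produces $\beta$ collections, each with at most $r$ forms. Each collection spans all forms of every file that remains outside $D_j$.

All selected forms come from different files, so at most $V$ of them are nonzero at $u_j$. Hence some collection has at most $V/\beta$ nonzero values at $u_j$. Any vector $\tilde u_j$ with the same values on this collection satisfies
$$\Phi_{j,y}(\tilde u_j,\cdot)=\Phi_{j,y}(u_j,\cdot)\quad\text{on }\mathcal X_y,\text{ for all }y\notin D_j . \tag{5}$$
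If $V<\beta$, we can take $\tilde u_j=0$ for every $j$. All weights then vanish, and we stop.

*Step 2: Recording heavy receivers.* While some receiver $j$ has $w_j>V/2$, do the following.

1. Record the round, $j$, $d_j$, the chosen collection, and the positions and values of its nonzero entries at $u_j$.
2. Compute a vector $\tilde u_j$ from this record, and put $d_j$ into $D_j$.
3. For each $y\notin D_j$, replace $\mathcal X_y$ by $\{X\in\mathcal X_y:\Phi_{j,y}(\tilde u_j,X)=0\}$.

By (4) and (5), each $X_y$ stays in $\mathcal X_y$. The weight of $j$ becomes zero, so $j$ is recorded at most once overall. Moreover, $\sum_y\dim\mathcal X_y$ drops by more than $V/2-1\ge V/4$.

*Size of the lists and of the record.* A round has at most $4nR/V$ records, each with at least one and at most $V/\beta$ values. It thus records at most $4nR/\beta\le64\lambda rR$ values. There are at most $\lambda$ rounds. The total number of values, and also of records, is therefore at most
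$$P=\lfloor64\lambda^2L_nFr^2\rfloor .$$
At the end we have $d_j\in D_j$ and $|D_j|\le n/4+\lambda\beta r+1\le n/2$ for every $j$.

*Counting the lists.* The final lists can be recomputed from the records alone. Apart from the complex values, the records take $O(\lambda P)$ bits. Fix these bits, and regard the values as an input $\mathbf z\in\mathbb C^P$. The recomputation aborts if a record refers to a position that does not exist.

In both the original run and the recomputation, we perform the linear algebra by the same deterministic rule, without division. Ranks are found by adding rows and columns to a nonsingular submatrix. Kernel bases are given by minors. Each $\tilde u_j$ is given by Cramer's rule, with the denominator cleared. This multiplies $\tilde u_j$ by a nonzero scalar, which leaves the updated subspaces unchanged.

Suppose the vectors $\tilde u_j$ from earlier rounds are polynomials in $\mathbf z$ of degree at most $\Delta\ge1$. All minors have order at most $2^\lambda$. The bases of the spaces $\mathcal X_y$, and hence the test forms, then have degree at most $2^\lambda\Delta$. The independence tests and the new vectors $\tilde u_j$ have degree at most $2^{2\lambda}\Delta+1$.

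Over all rounds, the degrees are therefore at most $2^{O(\lambda^2)}$, and a run makes $2^{O(\lambda)}$ tests. By Lemma 3, the fixed bits allow at most $2^{O(\lambda^2P)}$ tuples of lists. Summing over the choices of bits gives $2^{O(\lambda^4L_nFr^2)}$ tuples. ∎

### 3. Proof of the one-shot bound in Proposition 2

We work in the setting of Section IV-A, with independent uniform requests and uncoded caches. Put $a=\lceil2L_n\rceil$. Call a packet *light* if at most $a$ transmitters hold it.

At least half of the packets of $\mathcal N$ are light, and a poor receiver holds at most a quarter of them all. Count the pairs consisting of a receiver and a light packet that it needs. Their expected number is at least $kF/4$, and their number is always at most $kF$. We bound how many such pairs one slot can serve.

*Tight sets.* Call a set $U$ of receivers *tight* if every $j\in U$ requests a file containing a packet that $j$ misses and that at most $2a$ members of $U$ miss.

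Fix $U$ of size $g$, and let $\pi_j$ be the fraction of files that qualify for $j$. Each packet accounts for at most $2a$ receivers, so $\sum_j\pi_j\le2aF$. By the AM–GM inequality, $U$ is tight with probability at most $(2aF/g)^g$. With $g_0=8\sqrt{kaF}$, a tight set larger than $g_0$ exists with probability at most
$$\sum_{g>g_0}\Big(\frac{2ekaF}{g^2}\Big)^g<\frac1{16}.$$

*One slot.* Suppose there is no such set. Consider the receivers that recover a light packet in a given slot, and group them by packet.

The beam of such a packet is nonzero and uses at most $a$ transmitters, so it vanishes at no more than $a-1$ receivers. It must vanish at every receiver of another group that misses the packet. Hence the packet is missed by at most $a-1$ receivers of other groups.

If we cut every group down to at most $a$ members, we therefore obtain a tight set. So the groups of size at most $a$ contain at most $g_0$ receivers in total. Also, the set $\mathcal P$ of packets of the larger groups has size at most $g_0/a$.

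At most $a|\mathcal P|\le g_0$ members of the larger groups miss two or more packets of $\mathcal P$. Every other member misses exactly one packet of $\mathcal P$ and requests the file containing it.

For a fixed $\mathcal P$, each receiver has this last property independently, with probability at most $1/n$. For $t\ge6k/n$, the Chernoff bound shows that at least $t$ receivers have it with probability at most $2^{-t}$. There are at most $2^{\lambda g_0}$ sets $\mathcal P$. We take $t=6k/n+\lambda g_0+4$ and apply a union bound.

*Conclusion.* With probability at least $7/8$, no slot serves more than $2g_0+t$ pairs. The expected number of slots is therefore at least $(kF/4-kF/8)/(2g_0+t)$. The expected delay is at least
$$\frac{k}{8(2g_0+t)}=\Omega\Big(\min\Big\{n,\ \frac1\lambda\sqrt{\frac k{L_nF}}\Big\}\Big)=\Omega\big(t_n(F)/\lambda\big).\qquad∎$$
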